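# Exact Bayesian Structure Discovery in Less Time and Much Less Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact computation of the posterior probabilities of all edges of a Bayesian network on $n$ attributes, given complete data, an order-modular prior, and a constant bound on the indegree. Koivisto (2006) solved this problem in $O(n2^n)$ time and space, and asked whether the space can be reduced at little cost in time. We reduce both. For every $\varepsilon>0$ there is a $\delta>0$ such that $O(n^{1/2+\varepsilon}2^n)$ operations and $O(2^{n-n^\delta})$ space suffice simultaneously. The time bound holds for a class of priors on orders that includes the uniform one. For an arbitrary prior on orders, whose description alone may contain $n2^{n-1}$ numbers, we obtain the same space bound in $O(n^{1+\varepsilon}2^n)$ time. The speedup comes from reducing the forward and backward recursions to recently discovered circuits for the Möbius transform. The saving in space comes from an exact partition of the linear orders.

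## 1  INTRODUCTION

In Bayesian structure discovery, the evidence for an edge is measured by its posterior probability, an average over all network structures. Order-modular priors (Friedman and Koller, 2003) make this average accessible to dynamic programming. With $n$ attributes and bounded indegree, Koivisto and Sood (2004) compute one edge probability in $O(n2^n)$ time. Koivisto (2006) computes all of them within the same bound, using $O(n2^n)$ space.

To our knowledge, this time bound has not been improved. Later work parallelized the algorithm (Chen et al., 2014), used it for sampling (He et al., 2016), and treated other priors at a higher cost (Tian and He, 2009). Several related counting problems have recently received exponentially faster algorithms, among them the permanent (Curticapean, 2026), Hamiltonian cycles (Fan and Kang, 2026), and tensor networks with linearly many wires (see Strassle and Subercaseaux, 2026). We know of no way to apply them to the present sum, in which every possible parent set has its own weight.

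Space can be traded for time by dividing the linear orders into classes with few prefix sets (Koivisto and Parviainen, 2010; Parviainen and Koivisto, 2010). In those schemes, a superpolynomial saving in space costs a superpolynomial factor in time. Ameli et al. (2026), Dallant and Kozma (2026), and Andoni et al. (2026) found much better tradeoffs using general set systems. Their results concern the bases of the exponentials, and lowering the base for space raises the base for time. Their best bounds also use overlapping classes, which suits optimization but not summation.

In this paper we lower the running time by a factor of nearly $\sqrt n$ and, in the same algorithm, the space by a superpolynomial factor. Section 3 presents the algorithm and the main theorem. Its two ingredients are proved afterwards.

The first, in Section 4, rests on linear circuits of size $O(w^{1/2+\varepsilon}2^w)$ for the Möbius transform on $w$ elements (Tomar, 2026). Substituting these circuits into the earlier algorithm gains nothing: its transforms already take linear time, and its recursions have $n2^{n-1}$ terms with data-dependent coefficients. We reorganize the recursions so that these coefficients are never formed. The second ingredient, in Section 5, is a partition of the orders into classes that are superpolynomially smaller than the subset lattice but have nearly the same total size.

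The results are asymptotic and count exact arithmetic operations. They do not lower the base 2 of the running time.

## 2  PRELIMINARIES

Let $V=\{1,\dots,n\}$ index the attributes, and let the constant $k\ge1$ bound the indegree. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. A *family* is a pair $(i,G)$ with $G\subseteq V-i$ and $|G|\le k$. A linear order $\prec$ on $V$ gives each node $i$ a set $U_i$ of predecessors. Its *prefixes* are its $n+1$ initial segments.

Under an order-modular model, the joint probability of complete data $\mathbf x$, an order, and parent sets $G_i\subseteq U_i$ is

$$\prod_{i=1}^n q_i(U_i)\,\beta_i(G_i).$$

The functions $q_i\ge0$ form the *order prior*. The *local score* $\beta_i(G)\ge0$ is the product of a prior weight and a local marginal likelihood. As in earlier work, we take the $O(n^{k+1})$ local scores as given.

Put $\alpha_i(U):=q_i(U)\sum_{G\subseteq U}\beta_i(G)$. Starting from $L(\emptyset):=1$ and $R(V):=1$, define

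$$L(S):=\sum_{i\in S}\alpha_i(S-i)\,L(S-i),\tag{1}$$

$$R(U):=\sum_{i\notin U}\alpha_i(U)\,R(U+i),\tag{2}$$

$$\gamma_i(G):=\sum_{G\subseteq U\subseteq V-i}q_i(U)\,L(U)\,R(U+i).\tag{3}$$

These are the quantities of Koivisto (2006), except that we index $R$ by a prefix instead of its complement. The value $L(U)$ sums over the ways to order $U$, and $R(U+i)$ over the ways to continue from $U+i$. Hence $L(V)=p(\mathbf x)$ and $\beta_i(G)\gamma_i(G)=p(\mathbf x,G_i=G)$, so that

$$p\big((u,v)\mid\mathbf x\big)=\frac1{L(V)}\sum_{G\ni u}\beta_v(G)\,\gamma_v(G).\tag{4}$$

An unrestricted order prior has $n2^{n-1}$ values, which a faster algorithm could not even read. We call the prior *separable* if

$$q_i(U)=\varphi(U)\,\pi_i(|U|)$$

for nonnegative functions $\varphi$ and $\pi_i$. The usual choice $q_i\equiv1$ is separable. So are arbitrary preferences for the position of each node, and the Plackett–Luce prior $q_i(U)=\lambda_i/\sum_{j\notin U}\lambda_j$. Precedence constraints can be imposed by letting $\varphi$ vanish on the prefixes that violate them.

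We charge unit time for an arithmetic operation on reals, for an operation on $O(n)$-bit words, and for evaluating $q_i$, or $\varphi$ and $\pi_i$ in the separable case. Space is the number of reals and words in working memory. We will repeatedly use the standard estimate

$$\binom mj\le\frac{2^m}{\sqrt m}\qquad(m\ge1).\tag{5}$$

## 3  A BLOCKED FORWARD–BACKWARD ALGORITHM

Fix $0<\varepsilon\le1/2$ and put $\delta:=\varepsilon/400$. Let $g$ be the least power of two with $g\ge n^\delta$, and let

$$s:=\lfloor n/g^{31}\rfloor,\qquad h:=\lceil\sqrt{gn}\,\rceil,\qquad \ell_0:=\lfloor n/2\rfloor-h,\qquad \ell_1:=\lceil n/2\rceil+h.$$

Throughout, $n$ is sufficiently large in terms of $k$ and $\varepsilon$; smaller instances can be solved directly. In particular, $s\ge n^{0.9}$, $(g+2)s\le n/2$, and $\ell_1-\ell_0\le3\sqrt{gn}$. For now we assume that the prior is separable.

### 3.1  REGIONS

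Call a set $S$ *middle* if $\ell_0\le|S|\le\ell_1$, and *outer* if $|S|\le\ell_0$ or $|S|\ge\ell_1$. Sets of the two boundary sizes are of both kinds. By the inequality of Hoeffding (1963), there are at most $2^{n+1}\exp(-2g)$ outer sets. Since $g\ge n^\delta$, spending polynomial time on each of them costs only $O(2^{n-g})$.

In Section 5 we construct a list of $g^{120}2^g$ collections of subsets of $V$, called *regions*, with three properties.

* **(P1)** For every linear order, exactly one region in the list contains all its prefixes.
* **(P2)** Each region comes with $g$ adjacent intervals $W_1,\dots,W_g$ of $s$ nodes each, called *groups*. Each group has a condition on $|S\cap W_t|$ that holds for at most a fraction $(1+1/g)/2$ of the subsets of $W_t$. Every middle set in the region satisfies all $g$ conditions. For $\ell_0<|S|<\ell_1$, the conditions are also sufficient for membership.
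* **(P3)** Given the index of a region, we can find its groups and conditions, and test membership in it, in polynomial time.

For a fixed region, we set $L$ and $R$ to zero outside the region and apply (1) and (2) inside it. This restricts $L(V)$ and the sums (3) to the orders whose prefixes all lie in the region. By (P1), adding the results over all regions gives the unrestricted values.

At most $2^{n-g}(1+1/g)^g\le3\cdot2^{n-g}$ sets satisfy all the conditions. We store the values at middle sets in arrays indexed by these sets. An address takes constant time to compute: a table of size $2^{gs}$ numbers the admissible intersections with $W_1\cup\dots\cup W_g$, and the other bits of $S$ are used directly. The values at outer sets are kept in sorted lists, and those at the boundary sizes are copied between the two structures. Thus one region needs $O(2^{n-g})$ space.

By *level* $\ell$ we mean the terms of (1)–(3) that link a set of size $\ell$ with a set of size $\ell+1$. Levels with $\ell<\ell_0$ or $\ell\ge\ell_1$ involve only outer sets, and we evaluate them directly. It remains to treat the levels $\ell_0\le\ell<\ell_1$.

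### 3.2  SEPARATING NODES FROM THEIR PARENTS

The coefficient $\alpha_i(U)$ depends on all of $U$. We split it into a few parts, each of which is unaffected by a large block of nodes around $i$. The construction is the Chinese remainder sieve from group testing (Eppstein et al., 2007).

Cut $V$ into at most $n/s\le2g^{31}$ intervals, each of length between $s$ and $2s$. Let $r:=\lceil k\log_2n\rceil$. A *block* is the intersection of one of these intervals with a residue class modulo one of the first $r$ primes. These primes are $O(r\log r)$, so there are $O(g^{31}\log^3n)$ blocks. Each block has between $\sqrt n$ and $2s$ nodes, and it meets at most three groups of any region.

For every family $(i,G)$ there is a block $X$ with

$$i\in X\quad\text{and}\quad G\cap X=\emptyset.\tag{6}$$

Indeed, $\prod_{j\in G}|i-j|$ is a positive integer smaller than $2^r$, so one of the first $r$ primes does not divide it. Modulo that prime, no member of $G$ is congruent to $i$. We *assign* each family to one block satisfying (6).

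Once $\alpha_i$ is expanded, every term of (1)–(3) is indexed by a family $(i,G)$ and a set $U$ with $G\subseteq U\subseteq V-i$. We sort the terms by the level $\ell=|U|$, the block $X$ of the family, and the set $Y=U\setminus X$. By (6), the requirement $G\subseteq U$ is equivalent to $G\subseteq Y$.

Fix $\ell$, $X$, and $Y$, and write $w:=|X|$ and $j:=\ell-|Y|$. Only $0\le j<w$ can occur. For $i\in X$ put

$$c_i(Y):=\pi_i(\ell)\sum_{\substack{G\subseteq Y\\ (i,G)\text{ assigned to }X}}\beta_i(G),$$

and let $L'(U):=\varphi(U)L(U)$. With $T$ ranging over subsets of $X$, the terms in question contribute

$$\sum_{i\in T}c_i(Y)\,L'\big(Y\cup(T-i)\big)\quad\text{to }L(Y\cup T),\text{ for }|T|=j+1,\tag{7}$$

$$\varphi(Y\cup T)\sum_{i\in X\setminus T}c_i(Y)\,R\big(Y\cup(T+i)\big)\quad\text{to }R(Y\cup T),\text{ for }|T|=j,\tag{8}$$

$$\pi_i(\ell)\sum_{T\subseteq X-i,\ |T|=j}L'(Y\cup T)\,R\big(Y\cup(T+i)\big)\quad\text{to }\gamma_i(G).\tag{9}$$

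The last contribution goes to every family $(i,G)$ assigned to $X$ with $G\subseteq Y$. The essential point is that the coefficients $c_i(Y)$ do not depend on $T$.

### 3.3  PACKING THE SUMS

Section 4 solves the following problem. Given functions $f,f':2^X\to\mathbb R$ and numbers $c_{j,i}\ge0$ for $0\le j<w$ and $i\in X$, compute all values of

$$\begin{aligned}
F(T)&:=\sum_{i\in T}c_{|T|-1,i}\,f(T-i),\\
F'(T)&:=\sum_{i\in X\setminus T}c_{|T|,i}\,f'(T+i),\\
E_{j,i}&:=\sum_{T\subseteq X-i,\ |T|=j}f(T)\,f'(T+i).
\end{aligned}\tag{10}$$

Let $\theta>0$ be such that this takes $O(w^\theta2^w)$ time. We will see that any $\theta>1/2$ is possible.

A single $Y$ uses only two adjacent set sizes within $X$, so solving (10) once for each $Y$ would lose the speedup. We also cannot fill the other sizes from later levels, whose inputs are not yet known. Instead we fill them with different sets $Y$ from the *same* level.

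A *batch* consists of at most one set $Y_j\subseteq V\setminus X$ of size $\ell-j$ for each $0\le j<w$. For each $Y_j$ in the batch, put

$$\begin{aligned}
c_{j,i}&:=c_i(Y_j),\\
f(T)&:=L'(Y_j\cup T)&&\text{for }|T|=j,\\
f'(T)&:=R(Y_j\cup T)&&\text{for }|T|=j+1.
\end{aligned}$$

All other inputs are zero. Then $F$, $F'$, and $E$ give the sums in (7), (8), and (9) for all members of the batch at once. In the forward pass we need only $F$, and we take $f'=0$.

To count batches, let $\mathcal Y$ consist of the sets $Y\subseteq V\setminus X$ that satisfy the conditions of all groups disjoint from $X$. Terms with $U$ outside the region can be ignored, so only $Y\in\mathcal Y$ matter. At least $g-3$ groups are disjoint from $X$, whence

$$|\mathcal Y|\le2^{n-w}\left(\frac{1+1/g}2\right)^{g-3}\le24\cdot2^{n-w-g}.$$

At least $n/2$ nodes lie outside $X$ and all the groups, and membership in $\mathcal Y$ does not depend on them. Fixing the rest of $Y$ and applying (5) shows that at most $|\mathcal Y|\sqrt{2/n}$ members of $\mathcal Y$ have any given size. We form batches by repeatedly taking one unused member of each relevant size. The number of batches for one level and one block is therefore

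$$O\big(2^{n-w-g}/\sqrt n\big).\tag{11}$$

### 3.4  THE ALGORITHM

1. Construct the blocks and assign each family to a block.
2. For each region:

   (a) For $\ell=0,\dots,n-1$, compute $L$ on the sets of size $\ell+1$. If $\ell_0\le\ell<\ell_1$, add up (7) over all blocks and batches. Otherwise use (1).

   (b) For $\ell=n-1,\dots,0$, compute $R$ on the sets of size $\ell$, and add the terms of level $\ell$ to running totals for the $\gamma_i(G)$. If $\ell_0\le\ell<\ell_1$, use (8) and (9) in batches. Otherwise use (2) and (3).

   (c) Add $L(V)$ to a running total and release the arrays.
3. Output (4) for all edges, using the totals.

In both passes, an update to a middle set that violates a group condition is dropped. After each level, any newly computed value at an outer set that is not in the region is reset to zero.

We now bound the running time. Loading and unloading a batch takes $O(2^w)$ time. Computing its coefficients and distributing the contributions (9) takes polynomial time, which is $O(2^w)$ because $w\ge\sqrt n$. A batch thus costs $O(n^\theta2^w)$. We list $\mathcal Y$ by testing all of the at most $2^{n-\sqrt n}$ subsets of $V\setminus X$. Over all levels and blocks, this adds $O(2^{n-g})$ per region.

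At most $3\sqrt{gn}$ levels are processed in batches. By (11), one block therefore costs $O(\sqrt g\,n^\theta2^{n-g})$ per region. Multiplying by the numbers of regions and blocks, and using $g<2n^{\varepsilon/400}$, we get the total

$$O\big(g^{120}2^g\cdot g^{31}\log^3n\cdot\sqrt g\,n^\theta2^{n-g}\big)=O\big(n^{\theta+\varepsilon/2}2^n\big).\tag{12}$$

We take $\theta=1/2+\varepsilon/2$. The lists $\mathcal Y$, the address tables, and the $2^{O(s)}=2^{o(n)}$ workspace of a batch all fit in $O(2^{n-g})$ space.

Finally, suppose that the prior is arbitrary. We replace $\varphi$ and $\pi_i$ by 1, insert the factor $q_i(U)$ into each term of (7)–(9), and add the terms one by one. A batch then costs $O(w2^w)$, so (12) holds with $\theta=1$. This version does not use Section 4.

Together with the next two sections, this proves our main result.

**Theorem 1 (Main)** *Fix $k\ge1$ and $0<\varepsilon\le1/2$, and let $\delta=\varepsilon/400$. Given complete data on $n$ attributes and an order-modular model with maximum indegree $k$, the posterior probabilities of all $n(n-1)$ edges can be computed exactly in $O(2^{n-n^\delta})$ space and*

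*(a) $O(n^{1/2+\varepsilon}2^n)$ time, if the order prior is separable;*

*(b) $O(n^{1+\varepsilon}2^n)$ time, for an arbitrary order prior.*

In part (a) the algorithm is supplied with the circuits of Theorem 2 below for $w\le2s$. They depend only on $n$ and $\varepsilon$ and have total size $2^{o(n)}$. We do not count the cost of finding them, although any construction that takes $2^{O(w)}$ time would be absorbed in the bounds. Section 4 also gives a variant that needs no supplied circuits and still runs in $o(n2^n)$ time. Part (b) needs no circuits.

## 4  FAST SUMS OVER NEIGHBORING SUBSETS

We now show how to evaluate (10). Let $X$ be a set of $w\ge2$ elements. For $f:2^X\to\mathbb R$ define

$$(Zf)(T):=\sum_{S\subseteq T}f(S),\qquad (Nf)(T):=\sum_{i\in T}f(T-i),\qquad (N^*f)(T):=\sum_{i\in X\setminus T}f(T+i).$$

The operator $Z$ is the upward Möbius transform, also called the zeta transform. Complementing all sets turns $N$ into $N^*$, so the two have the same cost. We use the following result, which builds on an earlier bound of the same form for the Walsh–Hadamard transform.

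**Theorem 2 (Tomar, 2026, Theorem 5.9)** *For every $\eta>0$ there is a constant $C$ such that, for every $w$, the transform $Z$ has a linear circuit over $\mathbb R$ of size at most $C\,2^w(1+w)^{1/2+\eta}$.*

A standard commutation relation expresses $N$ through $Z$. Let $(Mf)(T):=|T|f(T)$. Then

$$(NZf)(T)=\sum_{S\subseteq T}\big(|T|-|S|\big)f(S)=(MZf-ZMf)(T),$$

so $N=M-ZMZ^{-1}$. By Möbius inversion, $Z^{-1}$ is obtained from $Z$ by multiplying the input and the output by the signs $(-1)^{|T|}$. Thus $N$ costs two applications of $Z$ and $O(2^w)$ further operations.

**Corollary 3** *For every $\theta>1/2$, the circuits of Theorem 2 allow $N$ and $N^*$ to be applied in $O(w^\theta2^w)$ time.*

Next we insert the coefficients. Suppose first that all $c_{j,i}$ are positive, and put $P_j(T):=\prod_{i\in T}c_{j,i}$. For $|T|=j+1$ and $i\in T$ we have $c_{j,i}=P_j(T)/P_j(T-i)$. Define

$$\tilde f(T):=\frac{f(T)}{P_{|T|}(T)}\quad(T\ne X),\qquad \tilde f'(T):=P_{|T|-1}(T)\,f'(T)\quad(T\neq\emptyset),$$

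with $\tilde f(X)=\tilde f'(\emptyset)=0$. Then

$$F(T)=P_{|T|-1}(T)\,(N\tilde f)(T)\quad(T\ne\emptyset),\qquad F'(T)=\frac{(N^*\tilde f')(T)}{P_{|T|}(T)}\quad(T\ne X).$$

To obtain the products, split $X$ into halves $X_1$ and $X_2$, and tabulate every $P_j$ on the subsets of each half. This takes $O(w2^{w/2})$ time, after which $P_j(T)=P_j(T\cap X_1)P_j(T\cap X_2)$ costs one multiplication. To allow zero coefficients, we run the computation once with coefficients $c_{j,i}+1$ and once with coefficients 1, and subtract.

For the sums $E_{j,i}$ we use the identity

$$E_{j,i}=\sum_{T\ni i,\ |T|=j+1}f'(T)\,(Nf)(T)\;-\sum_{S\ni i,\ |S|=j}f(S)\,(N^*f')(S).$$

Both sums add up $f(S)f'(T)$ over pairs $S\subset T$ of sizes $j$ and $j+1$. The first takes the pairs with $i\in T$, and the second those with $i\in S$. The difference leaves exactly the pairs with $T\setminus S=\{i\}$.

It remains to compute, for a given function $b$ on $2^X$, the sums of $b(T)$ over $T\ni i$ with $|T|=j$, for all $i$ and $j$. In one pass we add each $b(T)$ to two tables, indexed by $(|T|,T\cap X_1)$ and by $(|T|,T\cap X_2)$. Each required sum is then a sum of $O(2^{w/2})$ entries of one table. The cost is $O(2^w+w^22^{w/2})=O(2^w)$. We have proved the following.

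**Theorem 4 (Weighted neighbor sums)** *All values in (10) can be computed with a constant number of applications of $N$ and $O(2^w)$ further operations.*

We close with the variant that needs no supplied circuits. OpenAI (2026) gives a deterministic algorithm for the discrete Fourier transform of any length $m$ in $O(m(\log m)^{1-10^{-13}})$ operations. Its model has exact complex arithmetic with specified roots of unity, and the count includes all preparation and indexing.

Identify subsets of $X$ with $w$-bit integers. Adding $2^i$ to an integer $t$ changes its number of ones by $1-\kappa$, where $\kappa$ is the number of carries. The terms of $Nf$ correspond to the pairs $(t,i)$ with $\kappa=0$. Let $d:=\lceil\log_2w\rceil$. For each residue $a$ modulo $d$, restrict $f$ to the integers whose number of ones is congruent to $a$. Convolve the restriction with the indicator of $\{1,2,4,\dots,2^{w-1}\}$, and keep the outputs whose number of ones is congruent to $a+1$.

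Together these convolutions collect the pairs with $d\mid\kappa$. The unwanted pairs have $\kappa\ge d$, so there are at most $w2^{w-d}\le2^w$ of them. We list them once, in $2^{O(w)}$ time, and subtract their terms in every application. Hence $N$ costs $O(\log w)$ Fourier transforms of length $2^{w+1}$ and $O(2^w\log w)$ further operations. In (12) we may then take $\theta=1-5\cdot10^{-14}$ and $\varepsilon=10^{-14}$. For separable priors, this gives a uniform algorithm in that model with time $O(n^{1-10^{-14}}2^n)$ and space $O(2^{n-n^\delta})$ for a constant $\delta>0$.

## 5  AN EXACT PARTITION OF THE ORDERS

We now construct the regions. For a linear order, let $A\subseteq A'$ be its prefixes of sizes $\ell_0$ and $\ell_1$, and call the nodes of $A'\setminus A$ *arrivals*. We first locate a long interval with few arrivals. The tests that locate it must refer to $A$ and $A'$ separately, since the dynamic program does not remember $A$ when it reaches $A'$. We use a binary search with constantly many bits per round, in the spirit of the communication protocol of Brodal and Husfeldt (1996).

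### 5.1  FINDING AN INTERVAL WITH FEW ARRIVALS

Suppose that an interval $W$ contains at most $d$ arrivals, where $d>0$ is real. Initially $W=V$ and $d=\ell_1-\ell_0$. Let $H$ consist of the first $\lfloor|W|/2\rfloor$ nodes of $W$, and put

$$a:=\lfloor3|A\cap H|/d\rfloor,\qquad a':=\lfloor3|A'\cap H|/d\rfloor.$$

The difference $z:=a'-a$ lies in $\{0,1,2,3\}$, so it is determined by the residues of $a$ and $a'$ modulo 4. The number of arrivals in $H$ lies strictly between $(z-1)d/3$ and $(z+1)d/3$. If $z\le1$, then $H$ has fewer than $2d/3$ arrivals. If $z\ge2$, then $H$ has more than $d/3$, so $W\setminus H$ has fewer than $2d/3$. We continue with $H$ in the first case and $W\setminus H$ in the second, replacing $d$ by $2d/3$.

We perform $D:=30\log_2g$ rounds. A *transcript* is any sequence of $D$ pairs of residues modulo 4, so there are $16^D=g^{120}$ transcripts. A transcript determines the intervals of all rounds. We say that $A$ *agrees* with it if, on those intervals, $A$ produces the first residue of every pair. Agreement of $A'$ is defined by the second residues. By induction on the rounds, exactly one transcript agrees with both $A$ and $A'$.

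The final interval has at least $\lfloor n/g^{30}\rfloor\ge gs$ nodes. Since $(2/3)^2=(8/9)/2$ and $(8/9)^6<1/2$, the final bound on its arrivals satisfies

$$d\le3\sqrt{gn}\cdot(8/9)^{D/2}\,2^{-D/2}\le3\sqrt{gn}\cdot g^{-5/2}g^{-15}=3\sqrt n\,g^{-17}.$$

As $s\ge n/(2g^{31})$, we get $d/\sqrt s\le5g^{-3/2}$. Together with $s\ge n^{0.9}$, this gives, for large $n$,

$$\frac{d+1}{\sqrt s}\le\frac1{2g}.\tag{13}$$

### 5.2  DEFINING THE REGIONS

Divide the first $gs$ nodes of the final interval into adjacent groups $W_1,\dots,W_g$ of size $s$. The *signature* of $A$ is the vector $\sigma\in\{0,1\}^g$ with $\sigma_t=1$ exactly when $|A\cap W_t|\ge s/2$. Every set $S$ with $A\subseteq S\subseteq A'$ then satisfies, for each $t$,

$$|S\cap W_t|\ge s/2\ \text{ if }\sigma_t=1,\qquad |S\cap W_t|<s/2+d\ \text{ if }\sigma_t=0.\tag{14}$$

At most half of the subsets of $W_t$ have size above $s/2$, and at most half have size below $s/2$. Each condition in (14) admits one of these two classes and at most $d+1$ further sizes. By (5) and (13), it holds for at most a fraction

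$$\frac12+\frac{d+1}{\sqrt s}\le\frac{1+1/g}2$$

of the subsets of $W_t$.

We define one region for each transcript and each $\sigma\in\{0,1\}^g$. It contains all sets of size below $\ell_0$ or above $\ell_1$. It contains a middle set $S$ exactly when the following hold:

* $S$ satisfies (14) for all $t$;
* if $|S|=\ell_0$, then $S$ agrees with the transcript in the role of $A$ and has signature $\sigma$;
* if $|S|=\ell_1$, then $S$ agrees with the transcript in the role of $A'$.

Properties (P2) and (P3) follow from the construction. For (P1), the prefixes $A$ and $A'$ of an order determine the transcript and then the signature, so at most one region contains both. That region contains all the prefixes, because every middle prefix lies between $A$ and $A'$ and hence satisfies (14).

**Theorem 5 (Partition of the orders)** *For all sufficiently large $n$, there is a list of $g^{120}2^g$ regions with properties (P1)–(P3).*

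This completes the proof of Theorem 1.

## 6  CONCLUDING REMARKS

For separable order priors, including the uniform one, all edge posteriors can be computed with $O(n^{1/2+\varepsilon}2^n)$ operations in $O(2^{n-n^\delta})$ space. This improves both bounds of Koivisto (2006). For arbitrary order priors, the same space bound costs only a factor $n^\varepsilon$ in time, which answers the question on space raised in that paper.

We have not optimized $\delta$, and we do not expect these algorithms to be competitive at the network sizes feasible today. The faster version also uses subtraction, and we make no claim about its accuracy in floating-point arithmetic. The version in Theorem 1(b) only adds and multiplies nonnegative weights before the final normalization.

Two questions remain open. Can the space be reduced to $O(c^n)$ for some $c<2$ while the time stays within a polynomial factor of $2^n$? And, for the uniform order prior and bounded indegree, can the time itself be reduced to $O(c^n)$?

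## References

A. J. Ameli, J. Nederlof, and S. Wang (2026). Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661.

A. Andoni, J. Dallant, L. Kozma, and H. Yu (2026). Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311.

G. S. Brodal and T. Husfeldt (1996). A communication complexity proof that symmetric functions have logarithmic depth. BRICS Report RS-96-1.

Y. Chen, J. Tian, O. Nikolova, and S. Aluru (2014). A parallel algorithm for exact Bayesian structure discovery in Bayesian networks. arXiv:1408.1664.

R. Curticapean (2026). Get permanent results faster by counting stars. arXiv:2611.03636.

J. Dallant and L. Kozma (2026). Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645.

D. Eppstein, M. T. Goodrich, and D. S. Hirschberg (2007). Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM Journal on Computing*, 36:1360–1375.

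C. Fan and M. Kang (2026). Counting Hamiltonian cycles and perfect matchings in $2^{n-\Omega(n)}$ time. arXiv:2612.22254.

N. Friedman and D. Koller (2003). Being Bayesian about network structure. *Machine Learning*, 50:95–125.

R. He, J. Tian, and H. Wu (2016). Structure learning in Bayesian networks of moderate size by efficient sampling. *Journal of Machine Learning Research*, 17. arXiv:1501.04370.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

M. Koivisto (2006). Advances in exact Bayesian structure discovery in Bayesian networks. In *Proc. UAI*. arXiv:1206.6828.

M. Koivisto and P. Parviainen (2010). A space–time tradeoff for permutation problems. In *Proc. SODA*.

M. Koivisto and K. Sood (2004). Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573.

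OpenAI (2026). An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math.

P. Parviainen and M. Koivisto (2010). Bayesian structure discovery in Bayesian networks with less space. In *Proc. AISTATS*.

C. Strassle and B. Subercaseaux (2026). Simulating nondeterministic Turing machines in subexponential deterministic time. arXiv:2611.11832.

J. Tian and R. He (2009). Computing posterior probabilities of structural features in Bayesian networks. In *Proc. UAI*. arXiv:1205.2612.

T. S. Tomar (2026). Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720.
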